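# Best-Confidence Random Projections with Least Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Skorski found the smallest failure probability of a random projection from $m$ to $n$ dimensions. It is attained by a scaled Haar projection, whose row space has $n(m-n)$ real degrees of freedom. How much of this randomness is needed?

We classify all distributions that attain the optimum, and count the random real numbers they consume, discrete random choices being free. Suppose that a sampler orthonormalises a matrix depending linearly on $N$ random reals. Then the least possible $N$ is the least dimension admitting a nonsingular bilinear map $\mathbb R^n\times\mathbb R^{m-n}\to\mathbb R^N$. In particular, $m-1$ reals always suffice. For $n\le m/2$, every Lipschitz sampler needs at least $m-n$ reals, and this many suffice exactly when $n$ is at most the Hurwitz–Radon number of $m-n$. The lower bounds hold for all tolerances outside a countable set. Discrete randomness alone never suffices for $m\ge3$, with a single exception.

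Three techniques may be useful elsewhere: a) coordinates in which sum-of-squares identities give explicit optimal samplers, b) a completion theorem that turns a smooth sampler into an exact one, and c) an exhaustion argument by which curved samplers beat linear ones.

## 1 Introduction

### 1.1 Background

The distributional Johnson–Lindenstrauss lemma asks for a random $n\times m$ matrix that nearly preserves the length of each fixed vector. For $1\le n<m$ and $0<\epsilon<\frac12$, the best failure probability is

$$\delta^{\rm Best}=\inf_{A}\ \sup_{|x|=1}\ \mathbb P\big[\,\big||Ax|^2-1\big|>\epsilon\,\big].$$

Put $q=m-n$, and let $\beta$ be the law $\mathsf{Beta}(n/2,q/2)$. Skorski [17] proved that

$$1-\delta^{\rm Best}=\max_{\lambda>0}\ \beta\big([(1-\epsilon)\lambda,(1+\epsilon)\lambda]\big). \tag{1}$$

The value is attained by $n$ rows of a Haar orthogonal matrix, scaled by $\lambda^{-1/2}$. From now on $\lambda$ denotes the maximiser, and a random matrix attaining $\delta^{\rm Best}$ is called *optimal*.

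Formula (1) makes it possible to ask for derandomisation with no loss of confidence at all. This work asks which distributions are optimal, and how few random numbers an optimal sampler can use. The answer depends on the binary digits of the dimensions. For example, a linear sampler needs 8 random reals to go from dimension 16 to 8, but 16 random reals to go from dimension 17 to 8.

### 1.2 Related Work

Much less randomness suffices if some confidence may be lost. One can use sign matrices [1], short pseudorandom seeds [10], or short products of plane rotations [9, 13]. Burr, Gao and Knoll [7] found the asymptotically sharp dimension. These results do not address equality in (1), and we know of no earlier classification of the optimal laws or count of their parameters.

Our objects have classical relatives. The balanced laws defined below are tight $p$-fusion frames, in the sense of Bachoc and Ehler [6], for all $p$ at once. The Hopf fibrations are familiar examples. The countable set of exceptional tolerances arises in the same way as in the theorems of Ungar [19] and Schneider [15] on integrals over caps and subspheres.

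The closest geometric result is due to Ovsienko and Tabachnikov [12]. They showed that fibrations of affine space by pairwise skew flats are governed by the Hurwitz–Radon number, and the subspaces in Algorithm 1 are essentially theirs. Our setting requires exactly uniform covering, but allows overlapping subspaces and arbitrary laws. Nonsingular bilinear maps are surveyed in [16], and Wang and Xu [20] used them to count measurements in phase retrieval. Correcting approximate uniformity to exact uniformity has a precedent for finite group actions in Alon and Lovett [4].

## 2 Results

### 2.1 Main Result: Counting the Random Reals

The digits of one random real can be split into any number of random reals, so a count needs a regularity assumption. A *sampler with $N$ reals* draws an integer $J$ and a vector $\omega\in\mathbb R^N$. We consider two classes.

- A **Lipschitz sampler** outputs $A=F_J(\omega)$, where each $F_j$ is locally Lipschitz on a subset of $\mathbb R^N$. The law of $(J,\omega)$ is arbitrary.
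- A **linear sampler** forms $G=G_{J,0}+\sum_{i=1}^N\omega_iG_{J,i}$ from fixed $n\times m$ matrices and outputs $A=\lambda^{-1/2}(GG^T)^{-1/2}G$. Given $J$, the vector $\omega$ has an arbitrary density, and $G$ has rank $n$ almost surely.

Linear samplers are Lipschitz. They include orthonormalised Gaussian, Toeplitz and circulant matrices, with any random signs or permutations absorbed in $J$. The orthonormalisation is forced by Theorem 2 below. Write $N^{\rm lin}$ and $N^{\rm Lip}$ for the least $N$ of an optimal sampler in each class.

A bilinear map $\phi:\mathbb R^n\times\mathbb R^q\to\mathbb R^N$ is *nonsingular* if $\phi(\xi,y)\ne0$ whenever $\xi,y\neq0$. It is *normed* if $|\phi(\xi,y)|=|\xi||y|$. The least $N$ admitting a nonsingular map is denoted $n\#q$. Multiplication of polynomials shows that $n\#q\le m-1$.

If $q$ is an odd multiple of $2^{4i+j}$ with $0\le j\le3$, its Hurwitz–Radon number is $\rho(q)=8i+2^j$.

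The lower bounds require $\epsilon$ to be *regular*, as defined in Section 2.2. Every transcendental $\epsilon$ is regular. So are $\epsilon=0.1$ and $\epsilon=0.2$ whenever $m>2n+2$.

**Theorem 1 (Least Randomness for Best Confidence).** *Let $\epsilon$ be regular.*

*(a) We have $N^{\rm lin}=n\#q$. This is attained with $J$ of finite entropy.*

*(b) If $n\le q$, then $N^{\rm Lip}\ge q$, with equality if and only if $n\le\rho(q)$.*

*(c) If $n\le\min(3,q)$ and $n>\rho(q)$, then $N^{\rm Lip}=q+1$.*

*(d) For transcendental $\epsilon$, the difference $N^{\rm lin}-N^{\rm Lip}$ is unbounded as $m,n$ vary.*

*The upper bounds hold for every $\epsilon$, and the samplers depend on $\epsilon$ only through the scale $\lambda$.*

| $(m,n)$ | Haar row space | $N^{\rm lin}$ | $N^{\rm Lip}$ |
|---|---|---|---|
| (5, 2) | 6 | 4 | 4 |
| (7, 3) | 12 | 4 | 4 |
| (8, 3) | 15 | 7 | 6 |
| (9, 4) | 20 | 8 | 6 or 7 |
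| (16, 8) | 64 | 8 | 8 |
| (1044, 20) | 20480 | 1024 | 1024 |

*Table 1. Random reals needed for best confidence.*

When $n\le\rho(q)$, the Hurwitz–Radon theorem [16] supplies $q\times q$ matrices $K_1,\dots,K_n$ such that $\sum_i\xi_iK_i$ is orthogonal for every unit $\xi$. They give a particularly short sampler.

> **Algorithm 1** (optimal sampler with $q$ reals, for $n\le\rho(q)$).
> 1. Draw $v\in\mathbb R^q$, distributed as the last $q$ coordinates of a uniform unit vector in $\mathbb R^m$.
> 2. Return $A=\lambda^{-1/2}\big[\sqrt{1-|v|^2}\,I_n\ \big|\ (K_1v,\dots,K_nv)^T\big]$.

**Remark 1 (The discrete seed).** An integer of finite entropy can be generated with a finite expected number of coin flips [11]. For general $(m,n)$ the construction in (a) is an existence result, and we do not claim that it is computationally efficient.

**Remark 2 (Large $n$).** For $n>q$, parts (b) and (c) hold with $n$ and $q$ exchanged. Apply the proofs to the kernel of $A$, using Theorem 2(iv).

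### 2.2 Techniques of Independent Interest

#### Classification of the Optimal Laws

Let $\sigma$ be the uniform law on $S^{m-1}$. For an $n$-dimensional subspace $L$, let $P_L$ be its orthogonal projector and $\sigma_L$ the uniform law on its unit sphere. The *spherical average* of a finite positive measure $\mu$ on such subspaces is

$$\bar\mu=\int\sigma_L\,d\mu(L).$$

Call $\mu$ *balanced* if $\bar\mu=\sigma$. We identify measures on the sphere with their $\sigma$-densities when these exist.

Put $a=(1-\epsilon)\lambda$, $b=(1+\epsilon)\lambda$ and $\kappa=(1+\epsilon)/(1-\epsilon)$. Let $p_k$ be the orthogonal polynomials of $\beta$, normalised by $p_k(1)=1$, and set

$$Z=\Big\{k\ge1:\ \int_a^bp_k\,d\beta=0\Big\}.$$

We call $\epsilon$ *regular* if $Z$ is finite.

**Theorem 2.**

*(i) The maximiser $\lambda$ is unique. If $q\le2$, then $b=1$. If $q\ge3$, then $b<1$ and*

$$a=\frac{\zeta-1}{\kappa\zeta-1},\qquad \zeta=\kappa^{n/(q-2)}.$$

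*(ii) A random matrix $A$ is optimal if and only if $AA^T=\lambda^{-1}I_n$ almost surely and the law $\mu$ of its row space satisfies $\int h\,d\bar\mu=0$ for every spherical harmonic $h$ of degree $2k$ with $k\ge1$, $k\notin Z$. In particular, balanced laws give optimal matrices.*

*(iii) The set $Z$ is empty if $\epsilon$ is transcendental. It is finite if $q\ge3$, $\epsilon$ is rational and $\zeta$ is irrational.*

*(iv) A law is balanced if and only if $|P_Lx|^2\sim\beta$ for every unit $x$. If $\epsilon$ is regular, the row space $L$ of an optimal matrix satisfies, for all unit $x$ and all $t>0$,*

$$\mathbb P[|P_Lx|\le t]\le Ct^n,\qquad \mathbb P[|P_{L^\perp}x|\le t]\le Ct^q, \tag{2}$$

*where $C=C(m,n,\epsilon)$.*

*(v) For $m\ge3$ and any $\epsilon$, the law of the row space of an optimal matrix has no atoms, unless $(m,n,\epsilon)=(4,2,\frac13)$.*

The exception is genuine. In that case $\delta^{\rm Best}=\frac12$, and one coin flip attains it: output $\sqrt{4/3}\,(x_1,x_2)$ or $\sqrt{4/3}\,(x_3,x_4)$. So Theorem 1 does need a hypothesis on $\epsilon$.

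#### Graph Coordinates and Sums of Squares

For a $q\times n$ matrix $B$, let $L_B=\{(\xi,B\xi):\xi\in\mathbb R^n\}$, which is the row space of $[I_n\,|\,B^T]$. For a measure $\nu$ on such matrices, let $[\nu]$ be the image of $\det(I+B^TB)^{-1/2}\,d\nu(B)$ under $B\mapsto L_B$.

A bilinear map $\phi$ defines a linear family of matrices by $y^TB_\phi(\omega)\xi=\langle\omega,\phi(\xi,y)\rangle$.

**Theorem 3.** *Suppose that, for each unit $\xi$, the image of $\nu$ under $B\mapsto B\xi$ has density $\psi(\xi,\cdot)$. Then the spherical average of $[\nu]$ has density*

$$c_{m,n}\,(1+|z|^2)^{q/2}\,\psi(\xi,z)\quad\text{at the point }\ \frac{(\xi,z)}{\sqrt{1+|z|^2}}. \tag{3}$$

*If $\phi$ is normed, then $L_{B_\phi(\omega)}$ has a balanced law when $\omega\in\mathbb R^N$ has density proportional to*

$$(1+|\omega|^2)^{-N/2}\det\big(I+B_\phi(\omega)^TB_\phi(\omega)\big)^{-1/2}. \tag{4}$$

#### From Smooth Samplers to Exact Ones

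Call a nonzero, finite, compactly supported positive measure $\nu$ *smoothing* if the density $\psi$ in Theorem 3 exists and is $C^\infty$ on $S^{n-1}\times\mathbb R^q$.

For $0<t\le1$, push $\nu$ forward by $B\mapsto tB$, apply $[\,\cdot\,]$, and normalise to a probability law $\nu^t$. A *copy* of $\nu$ is the image of some $\nu^t$ under some $g\in O(m)$.

**Theorem 4.** *Let $\nu$ be smoothing, let $\eta>0$, and let $\mu$ be a finite positive measure, possibly zero, with $\bar\mu$ smooth. Then*

$$\eta+\bar\mu=\sum_j w_j\,\bar\mu_j$$

*for countably many copies $\mu_j$ of $\nu$ and weights $w_j\ge0$. For $\eta=1$ and $\mu=0$, the weights can be chosen with finite entropy.*

#### Saving Reals by Curvature

Restricting $\omega$ to a sphere saves one real, but creates a singularity in the spherical average. The next result shows that this singularity can be repaired without spending the real again.

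**Theorem 5.** *Let $q=q_1+\dots+q_k$ with every $q_i\ge n$. Suppose there are normed maps $\phi_i:\mathbb R^n\times\mathbb R^{q_i}\to\mathbb R^{N_i}$ with $N_i\ge q_i+2$. Then some Lipschitz sampler with $\sum_i(N_i-1)$ reals has a balanced row space and is optimal.*

### 2.3 Applications

We use the Hopf–Stiefel theorem [16, Ch. 12]: if a nonsingular map $\mathbb R^n\times\mathbb R^q\to\mathbb R^N$ exists, then $\binom Nj$ is even whenever $N-q<j<n$. The counts below are for regular $\epsilon$.

**Hardest data dimensions.** If $m-1$ is a power of two, then $\binom{m-2}{n-1}$ is odd for every $n$. Hence $N^{\rm lin}=m-1$, whatever the embedding dimension.

**Halving the dimension.** For $m=2n$, an optimal Lipschitz sampler with $n$ reals exists exactly when $n\in\{1,2,4,8\}$, because these are the solutions of $\rho(n)=n$.

**Explicit samplers.** For $n\le8$, the value $n\#q$ is attained by a normed map [16, Ch. 12]. So (4) gives an explicit linear sampler with the least number of reals and no discrete seed. Theorem 2(i) gives its scale in closed form, replacing the numerical search in [17].

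**Uniqueness of the Haar projection.** For transcendental $\epsilon$, optimality forces a Haar row space exactly when $n\in\{1,m-1\}$. For $n=1$, balanced means uniform, and $n=m-1$ follows by taking complements. In all other cases $m-1<nq$, so Theorem 1 gives optimal laws singular to the Haar law.

**Limits of derandomisation.** By Theorem 2(v), every discrete distribution has failure probability strictly above $\delta^{\rm Best}$ when $m\ge3$, apart from the one exception. This covers sign matrices and all generators with finite seeds.

## 3 Proofs

Constants may depend on $m,n,\epsilon$ and on the fixed sampler or measure under discussion.

### 3.1 Proof of Theorem 1

**Upper bound in (a).** Let $\phi$ be nonsingular with $N=n\#q$. Let $\nu$ be the law of $B_\phi(\omega)$, where $\omega$ has a smooth compactly supported density $\chi$. The density of $B_\phi(\omega)\xi$ is

$$\psi(\xi,z)=(2\pi)^{-q}\int\hat\chi(\phi(\xi,y))\,e^{i\langle y,z\rangle}\,dy .$$

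It is smooth in $(\xi,z)$, since $\hat\chi$ is a Schwartz function and $|\phi(\xi,y)|\ge c|y|$ for unit $\xi$. So $\nu$ is smoothing.

By Theorem 4, some mixture of copies of $\nu$, with weights of finite entropy, is balanced. Each copy is the law of the row space of $[I_n\,|\,tB_\phi(\omega)^T]g^T$ for some density of $\omega$. The mixture therefore defines a linear sampler, which is optimal by Theorem 2(ii).

**Lower bound in (a).** First note a consequence of (2). If $Y\subset S^{m-1}$ is a Lipschitz image of a ball of dimension $r\le n-1$, then

$$\mathbb P[L^\perp\cap Y\ne\emptyset]=0. \tag{5}$$

Indeed, $Y$ has a $t$-net of size $O(t^{-r})$, so the probability is $O(t^{n-r})$ for every small $t$.

Suppose an optimal linear sampler has $N<n\#q$. Fix a value of $J$ with positive probability, and write $G(\omega)=G_0+\sum_i\omega_iG_i$. For $y\in\mathbb R^m$, define $\Lambda_y:\mathbb R^N\to\mathbb R^n$ by $\Lambda_yv=\sum_iv_iG_iy$.

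Whenever $G(\omega)$ has rank $n$, the bilinear map

$$\mathbb R^n\times\ker G(\omega)\to\mathbb R^N,\qquad(\xi,y)\mapsto(\xi^TG_iy)_{i=1}^N$$

is singular. So there is a unit vector $y(\omega)\in\ker G(\omega)$ with $\operatorname{rank}\Lambda_{y(\omega)}\le n-1$.

These conditions are semialgebraic. By definable choice and $C^1$ cell decomposition [8], we can choose $y(\cdot)$ so that, near almost every full-rank point $\omega_0$, it is $C^1$ and $\Lambda_{y(\omega)}$ has a constant rank $r\le n-1$.

Fix such an $\omega_0$ and put $V=\ker\Lambda_{y(\omega_0)}$. For small $s\in V^\perp$, let $\Pi(s)$ be the orthogonal projector onto $\ker\Lambda_{y(\omega_0+s)}$. The $C^1$ map

$$\Phi(s,v)=\omega_0+s+\Pi(s)v,\qquad s\in V^\perp,\ v\in V,$$

has the identity as its derivative at the origin. Its image therefore contains a neighbourhood $U$ of $\omega_0$. Moreover, with $y=y(\omega_0+s)$,

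$$G(\Phi(s,v))\,y=G(\omega_0+s)\,y+\Lambda_y\Pi(s)v=0 .$$

Thus, for every $\omega\in U$, the kernel of $G(\omega)$ meets $Y=\{y(\omega_0+s)\}$, a Lipschitz image of an $r$-dimensional ball. By (5), $U$ has probability zero.

Countably many such neighbourhoods cover almost every full-rank point. This is impossible, since $\omega$ has a density and $G$ has full rank almost surely.

**Part (b).** Take an optimal Lipschitz sampler with $N$ reals. After permuting coordinates, its row space is a graph $L_B$ with positive probability. Let $\nu$ be the resulting nonzero measure on matrices $B$. It is carried by countably many Lipschitz images of subsets of $\mathbb R^N$.

If $|\xi|=1$ and $|B\xi-z|<t$, then the unit vector in the direction $(\xi,z)$ lies within $t$ of $L_B$. So (2) gives

$$\nu\{B:|B\xi-z|<t\}\le Ct^q. \tag{6}$$

In particular, balls of radius $t$ have measure at most $Ct^q$. Hence $\nu\le C'\mathcal H^q$, where $\mathcal H^q$ is Hausdorff measure, and this forces $N\ge q$.

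If $N=q$, then $\nu$ is a $q$-rectifiable measure. Such a measure has approximate tangent planes [5, Thm 2.83]: for $\nu$-almost every $B_0$, the measures $t^{-q}\nu(B_0+t\,\cdot)$ converge vaguely, as $t\to0$, to $\theta\,\mathcal H^q|_W$. Here $\theta>0$ and $W$ is a $q$-dimensional linear space of matrices.

Apply (6) with $z=B_0\xi$ and use lower semicontinuity on open sets. For every unit $\xi$ we obtain

$$\theta\,\mathcal H^q\{B\in W:|B\xi|<1\}\le C .$$

The left side would be infinite if some nonzero $B\in W$ had $B\xi=0$. So the maps $B\mapsto B\xi$ from $W$ to $\mathbb R^q$ form an $n$-dimensional space whose nonzero members are invertible. By Adams' theorem [2, 3], such a space of real $q\times q$ matrices has dimension at most $\rho(q)$.

Conversely, let $n\le\rho(q)$. In Algorithm 1 the rows of $\lambda^{1/2}A$ are orthonormal, and

$$\lambda^{1/2}A^T\xi=\Big(\sqrt{1-|v|^2}\,\xi,\ \sum_i\xi_iK_iv\Big).$$

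For an independent uniform unit vector $\xi$, this is uniform on $S^{m-1}$, because the law of $v$ is orthogonally invariant. So the row space is balanced and the sampler is optimal.

**Part (c).** The lower bound follows from (b). For the upper bound, note that $n\le\rho(M)$ gives, by restriction, a normed map $\mathbb R^n\times\mathbb R^q\to\mathbb R^M$ for every $q\le M$.

If $n=2$ and $q$ is odd, or if $n=3$ and $q\equiv3\pmod4$, take $M=q+1$ and apply (a).

The remaining cases are $n=3$ with $q\equiv1,2\pmod 4$. In both there is a normed map into $\mathbb R^{q+2}$. For $q\equiv2$, take $M=q+2$. For $q\equiv1$, use $(\xi,(y',y_0))\mapsto(\phi(\xi,y'),y_0\xi)$, where $\phi:\mathbb R^3\times\mathbb R^{q-1}\to\mathbb R^{q-1}$ is normed. Theorem 5 with one block now gives $q+1$ reals.

**Part (d).** Given $k$, put $n=2k+1$. Choose a power of two $M\ge n+2$ with $\rho(M)\ge n$, and put $q=k(M-2)$. Theorem 5 with $q_i=M-2$ and $N_i=M$ gives $N^{\rm Lip}\le kM-k$.

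By Lucas' theorem, $\binom{kM-1}{2k}$ is odd. Since $kM-1-q<2k<n$, the Hopf–Stiefel theorem gives $N^{\rm lin}\ge kM$. ∎

### 3.2 Proof of Theorem 2

**(i)** Let $w(t)\propto t^{n/2-1}(1-t)^{q/2-1}$ be the density of $\beta$. For $\kappa a<1$, the derivative of $\beta([a,\kappa a])$ in $a$ has the sign of

$$\kappa^{n/2}\Big(\frac{1-\kappa a}{1-a}\Big)^{q/2-1}-1 .$$

For $1/\kappa<a<1$ the derivative is negative. If $q\le2$, the displayed expression is positive, so the unique maximum is at $b=1$. If $q\ge3$, it decreases strictly from a positive value to $-1$, and its zero is the stated $a$. In that case $a\,w(a)=b\,w(b)$.

**(ii)** Fix a matrix $A$, and let $\ell_1,\dots,\ell_n$ be the eigenvalues of $AA^T$. For $X\sim\sigma$ we have, as in [17],

$$|AX|^2\sim T\sum_i\ell_i\xi_i^2,$$

where $T\sim\beta$ and $\xi$ is an independent uniform unit vector in $\mathbb R^n$. Condition on $\xi$ and use (i). The success probability of $A$ on $X$ is at most $1-\delta^{\rm Best}$, with equality exactly when $\sum_i\ell_i\xi_i^2=1/\lambda$ almost surely. This means that all $\ell_i=1/\lambda$.

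For a random $A$, let $S(x)$ be the success probability at $x$. By averaging over $x$, optimality forces $AA^T=\lambda^{-1}I$ almost surely, and forces $S$ to be constant almost everywhere.

These two conditions are also sufficient. The first gives $S(x)=\mu\{L:|P_Lx|^2\in[a,b]\}$, which is upper semicontinuous and has mean $1-\delta^{\rm Best}$. The second then gives $S\ge1-\delta^{\rm Best}$ everywhere.

It remains to decide when $S$ is constant. Let $h$ be a spherical harmonic of degree $2k$. Its average over $O(L)\times O(L^\perp)$ is a polynomial of degree at most $k$ in $|P_Lx|^2$, orthogonal to all such polynomials of degree below $k$. The average is therefore a multiple of $p_k(|P_Lx|^2)$, and evaluating on $L$ shows that the multiple is $\int h\,d\sigma_L$. Hence, for bounded measurable $\varphi$,

$$\int h(x)\,\mathbb E\,\varphi(|P_Lx|^2)\,d\sigma(x)=\int\varphi\,p_k\,d\beta\cdot\int h\,d\bar\mu. \tag{7}$$

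Since $S$ is even, taking $\varphi=\mathbf 1_{[a,b]}$ proves (ii).

**(iii)** The $p_k$ are shifted Jacobi polynomials with rational coefficients. They satisfy $p_k'(0)\ne0$ and

$$\big(t(1-t)\,w\,p_k'\big)'=-k\,(k+m/2-1)\,w\,p_k .$$

For $q\le2$, it follows that $k\in Z$ exactly when $p_k'(1/\kappa)=0$. This makes $\epsilon$ algebraic.

For $q\ge3$, put $g_k(t)=(1-t)p_k'(t)$. Since $a\,w(a)=b\,w(b)$, we have $k\in Z$ exactly when $g_k(a)=g_k(b)$. Write $\kappa=u^{q-2}$, so that

$$a=\frac{u^n-1}{u^{m-2}-1},\qquad b=u^{q-2}a .$$

Then $g_k(b)-g_k(a)$ is a rational function of $u$ over $\mathbb Q$. It tends to $-p_k'(0)\ne0$ as $u\to\infty$, so its zeros are algebraic. This proves the first claim.

Now let $\kappa$ be rational and $\zeta$ irrational. Since $\zeta^{q-2}$ is rational, $\zeta$ has a Galois conjugate $\zeta'$ of the same modulus that is not a positive real. Let $a',b'$ be the corresponding conjugates of $a,b$. If $k\in Z$, then $g_k(a')=g_k(b')$.

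Put $e(t)=|t|+|1-t|$. Direct substitution gives

$$e(b')-e(a')=\frac{(\kappa-1)\big(|\zeta'-1|+1-|\zeta'|\big)}{|\kappa\zeta'-1|}>0 .$$

In particular, $b'\notin[0,1]$. The derivatives $p_k'$ are multiples of shifted Jacobi polynomials with fixed parameters. In the standard normalisation, these grow at most polynomially in $k$ on $[0,1]$. Off that interval, the $k$-th root of their modulus tends to $e(t)+\sqrt{e(t)^2-1}$ [18, Thms 7.32.1 and 8.21.7]. So $|g_k(b')|>|g_k(a')|$ for all large $k$, and $Z$ is finite.

**(iv)** Apply (7) with $\varphi=p_k$ to harmonics of every even degree. It shows that $x\mapsto\mathbb E\,p_k(|P_Lx|^2)$ vanishes identically if and only if $\bar\mu$ annihilates the harmonics of degree $2k$. Laws on $[0,1]$ are determined by their moments, so the first claim follows.

If $A$ is optimal and $Z$ is finite, the same reasoning shows that $|P_Lx|^2$ has the $\beta$-density

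$$1+\sum_{k\in Z}\frac{\mathbb E\,p_k(|P_Lx|^2)}{\int p_k^2\,d\beta}\ p_k .$$

This is bounded uniformly in $x$. The behaviour of $w$ at $0$ and $1$ now gives (2).

**(v)** Suppose $\mu\{L\}>0$, and fix $t\in(0,1)$. The quadratic form of $P_L-tI$ has rank $m\ge3$, so it is irreducible. Any quadratic form that is not a multiple of it vanishes only on a null subset of the hypersurface $\Gamma=\{x\in S^{m-1}:|P_Lx|^2=t\}$. Comparing eigenspaces, $P_{L'}-t'I$ can be such a multiple only if $L'\in\{L,L^\perp\}$.

By Fubini's theorem, some $x\in\Gamma$ has $|P_{L'}x|^2\notin\{a,b\}$ for $\mu$-almost every $L'\notin\{L,L^\perp\}$. The contribution of those $L'$ to $S$ is continuous at $x$. Since $S$ is constant almost everywhere, the step function

$$\mu\{L\}\,\mathbf 1_{[a,b]}+\mu\{L^\perp\}\,\mathbf 1_{[1-b,\,1-a]}$$

has equal one-sided limits at $t$.

As $t$ was arbitrary, this function equals a positive constant almost everywhere on $(0,1)$. Because $a>0$, looking near $0$ gives $\mu\{L^\perp\}>0$ and $b=1$. Hence $n=q\le2$, so $(m,n)=(4,2)$. Constancy then forces $a=\frac12$, that is, $\epsilon=\frac13$. ∎

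### 3.3 Proof of Theorem 3

Write a standard Gaussian vector in $\mathbb R^m$ as $(r\xi,rz)$ with $|\xi|=1$, and integrate out $r$. In the coordinates $(\xi,z)$, this shows that $\sigma$ is proportional to $(1+|z|^2)^{-m/2}\,d\xi\,dz$, where $d\xi$ is the uniform law.

The first block of a standard Gaussian vector in $L_B$ has covariance $(I+B^TB)^{-1}$. So under $\sigma_{L_B}$ we have $z=B\xi$, and $\xi$ has density

$$\det(I+B^TB)^{1/2}\,(1+|B\xi|^2)^{-n/2}.$$

The determinant cancels against the weight in $[\nu]$. The spherical average of $[\nu]$ is therefore $(1+|z|^2)^{-n/2}\psi(\xi,z)\,d\xi\,dz$. Dividing by $\sigma$ gives (3).

If $\phi$ is normed and $|\xi|=1$, then $\omega\mapsto B_\phi(\omega)\xi$ is the adjoint of an isometry $\mathbb R^q\to\mathbb R^N$. It sends the measure $(1+|\omega|^2)^{-N/2}d\omega$ to the density

$$\int_{\mathbb R^{N-q}}(1+|z|^2+|v|^2)^{-N/2}\,dv=c\,(1+|z|^2)^{-q/2}.$$

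So (3) is constant. By Tonelli's theorem, this proves both that (4) is integrable and that the normalised law is balanced. ∎

### 3.4 Proof of Theorem 4

Let $f^t$ be the spherical average of $\nu^t$. By (3), it equals $(1+|z|^2)^{q/2}\,t^{-q}\psi(\xi,z/t)$, up to a constant factor bounded uniformly in $t$. So $f^t$ is smooth and even, and

$$\|f^t\|_{C^\ell}\le C_\ell\,t^{-q-\ell}. \tag{8}$$

Every subspace in the support of $\nu^t$ is the image of $L_0=\mathbb R^n\times\{0\}$ under a rotation within $O(t)$ of the identity. In particular, $f^t\to\sigma_{L_0}$ weakly as $t\to0$.

**Step 1: approximation.** Let $\mathcal K$ be the cone of finite nonnegative combinations of rotations of the functions $f^t$. We claim that $\bar\mu$ lies in its $C^\infty$ closure.

Otherwise, the Hahn–Banach theorem gives a distribution $\Psi$ that is nonnegative on $\mathcal K$ and negative on $\bar\mu$. Convolution with a sufficiently concentrated smooth probability density on $O(m)$ preserves both properties, so we may take $\Psi$ smooth. Letting $t\to0$ gives $\int\Psi\,d\sigma_L\ge0$ for every $L$. Then $\int\Psi\,d\bar\mu\ge0$, a contradiction.

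Subtract from $\eta+\bar\mu$ a close approximant of $\bar\mu$ in $\mathcal K$ with the same mass, and divide by $\eta$. It remains to represent $1+\Delta$, where $\Delta$ is even, has mean zero, and is as small as we wish in any fixed $C^\ell$ norm. If $\mu=0$, take $\Delta=0$.

**Step 2: multipliers.** For an even function $f$, let $f_k$ be its harmonic component of degree $2k$, and write $f_{\le E}$ and $f_{>E}$ for the sums over $k\le E$ and $k>E$. The normalised Gegenbauer polynomial of degree $2k$ is

$$Q_k(s)={}_2F_1\big(-k,\ k+\tfrac m2-1;\ \tfrac{m-1}2;\ 1-s^2\big).$$

The Funk–Hecke formula gives, for every even polynomial $u$,

$$\int_{O(m)}u(ge_1)\,f^t(g^Tx)\,dg=\sum_k\gamma_k(t)\,u_k(x),\qquad\gamma_k(t)=\int Q_k(x_1)f^t(x)\,d\sigma(x). \tag{9}$$

Put $\gamma_k=\int Q_k(x_1)\,d\sigma_{L_0}$. In rising factorials, the $j$-th moment of $1-x_1^2$ under $\sigma_{L_0}$ is $(\frac{n-1}2)_j/(\frac n2)_j$. The Pfaff–Saalschütz sum [14, §16.4] then yields

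$$\gamma_k=\frac{(\frac12)_k\,(\frac q2)_k}{(\frac n2)_k\,(\frac{m-1}2)_k},\qquad\text{so that}\quad ck^{1-n}\le\gamma_k\le1\quad(k\ge1).$$

By Bernstein's inequality, $Q_k(x_1)$ is $2k$-Lipschitz along great circles, so $|\gamma_k(t)-\gamma_k|\le Ckt$. For all large $D$ it follows that

$$\gamma_k(D^{-m})\ge\gamma_k/2\qquad(k\le D). \tag{10}$$

Define the rotation-invariant norm $\|f\|_*=\sum_k\gamma_k^{-1}\|f_k\|_\infty$, which dominates $\|f\|_\infty$. For a fixed large $\ell$ we have $\|f_k\|_\infty\le Ck^{-n-2}\|f\|_{C^\ell}$ for $k\ge1$, and hence $\|f_{>E}\|_*\le CE^{-2}\|f\|_{C^\ell}$. By (8), there is an integer $\alpha\ge1$ such that, for all large $D$ and $t=D^{-m}$,

$$\|f^t_{>E}\|_*\le1/E\qquad(E\ge D^\alpha). \tag{11}$$

Fix an integer $D_0>16$ from which (10) and (11) hold. Put

$$D_i=2^iD_0,\qquad t_i=D_i^{-m},\qquad E_i=D_i^\alpha\qquad(i\ge0),$$

and set $D_{-1}=0$. By Step 1, we may assume that $\|\Delta_{>E}\|_*\le1/\max(E,D_0)$ for all $E\ge0$.

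**Step 3: iteration.** We construct $s_i\in\mathcal K$ and error terms $\Delta^{(i)}$ with $\|\Delta^{(i)}_{>E}\|_*\le2^{-i-1}/E$ for all $E\ge1$, such that

$$R_i:=1+\Delta-\sum_{j<i}s_j=2^{-i}+\Big(\Delta-\sum_{j<i}\Delta^{(j)}\Big)_{>D_{i-1}}. \tag{12}$$

This holds for $i=0$. Suppose it holds for $i$. Then $\|R_i-2^{-i}\|_*\le4\cdot2^{-i}/D_0$. Define

$$h=(R_i)_{\le D_i}-2^{-i-1},\qquad u=\sum_{k\le D_i}\frac{h_k}{\gamma_k(t_i)} .$$

The polynomial $u$ has mean $2^{-i-1}$. By (10), $u\ge2^{-i-1}-8\cdot2^{-i}/D_0>0$.

By Carathéodory's theorem, there is a cubature formula on $O(m)$, with nodes $g_l$ and positive weights $c_l$, that is exact for polynomials of degree at most $4E_i$ and has $E_i^{O(1)}$ nodes. Set

$$s_i(x)=\sum_lc_l\,u(g_le_1)\,f^{t_i}(g_l^Tx).$$

The coefficients $c_l\,u(g_le_1)$ are positive and sum to $2^{-i-1}$. Exactness and (9) give $(s_i)_{\le E_i}=h$.

Put $\Delta^{(i)}=(s_i)_{>E_i}$. It obeys the required bound by (11). Finally,

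$$R_i-s_i=2^{-i-1}+(R_i)_{>D_i}-\Delta^{(i)},$$

which is (12) for $i+1$, since $E_i\ge D_i$.

Thus $R_i\to0$ uniformly, and $1+\Delta=\sum_is_i$. Stage $i$ has total weight $2^{-i-1}$ and uses $2^{O(i+1)}$ copies, so the weights have finite entropy. ∎

### 3.5 Proof of Theorem 5

**A smoothing measure with a low-dimensional part.** Let $\nu_0$ be the law of the matrix obtained by stacking the blocks $B_{\phi_i}(\omega_i)$, where the $\omega_i$ are independent and uniform on $S^{N_i-1}$. For unit $\xi$, the $i$-th block of $B\xi$ is distributed as $q_i$ coordinates of $\omega_i$. So $B\xi$ has density

$$\psi_0(z)=c\prod_i(1-|z_i|^2)^{(N_i-q_i-2)/2}\,\mathbf 1_{\{|z_i|\le1\}} .$$

Since $N_i\ge q_i+2$, this function is bounded and upper semicontinuous. It is also invariant under $H=\prod_iO(q_i)$.

Choose a smooth, compactly supported, $H$-invariant function $\psi\ge\psi_0$. The difference $\psi-\psi_0$ is nonnegative and lower semicontinuous. It is therefore a sum $\sum_{j\ge1}\psi_j$ of smooth nonnegative functions, which we make $H$-invariant by averaging.

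For $j\ge1$, define $\nu_j$ as follows. Take $z$ according to the measure $\psi_j(z)\,dz$, and stack the blocks $|z_i|V_i$, where the $V_i$ are independent Haar isometries $\mathbb R^n\to\mathbb R^{q_i}$. These exist because $q_i\ge n$. Under $\nu_j$, the vector $B\xi$ has density $\psi_j$ for every unit $\xi$.

Hence $\nu=\sum_{j\ge0}\nu_j$ is smoothing, with density $\psi$. Each copy of $\nu$ splits into parts indexed by $j$. The part $j=0$ has mass at least a fixed $\theta>0$, because the determinant weight is bounded above and below uniformly in $t\le1$. By (3), every other part has a smooth spherical average.

**Exhaustion.** Call a function *admissible* if it has the form $f=\eta+\bar\mu$ of Theorem 4. Given such an $f$, expand $f-\eta/2$ into copies of $\nu$ by that theorem, and keep their parts with $j=0$. The kept parts carry at least a fraction $\theta/2$ of the mass of $f$.

What remains is the constant $\eta/2$ plus countably many smooth spherical averages. Give each of these a positive share of the constant. The remainder is now a countable sum of admissible functions, and we repeat the procedure on each of them.

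Start from $f=1$. After $r$ rounds, the mass not yet kept is at most $(1-\theta/2)^r$. The kept parts from all rounds therefore add up to a balanced law.

There are countably many kept parts, and each is carried by a smooth image of $\prod_iS^{N_i-1}$. Using charts of this manifold, together with smooth local choices of an orthonormal basis scaled by $\lambda^{-1/2}$, we obtain a Lipschitz sampler with $\sum_i(N_i-1)$ reals. It is optimal by Theorem 2(ii). ∎

## 4 Conclusion

Best confidence never requires more than $m-1$ random reals together with a discrete seed of finite entropy. At regular tolerances, linear samplers need exactly $n\#(m-n)$ reals. Lipschitz samplers can need fewer, and they reach the absolute lower bound precisely in the Hurwitz–Radon dimensions.

Two questions are left open. We have not determined $N^{\rm Lip}$ for all dimensions, the first undecided case being $(m,n)=(9,4)$. We also do not have a full list of the irregular tolerances, although all of them are algebraic.
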